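# Sharp forward step sizes for a split monotone inclusion algorithm in real Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Ezeora and Bazuaye proposed a viscosity algorithm for a split problem involving a strict pseudocontraction and an inclusion $0\in\mathcal F+B$, where $\mathcal F$ is $\alpha$-inverse strongly monotone. Their theorem requires a forward step $\sigma<2\alpha$, but their experiments use much larger steps. We determine exactly which constant steps $\sigma$ are admissible when the linear map is onto with condition number at most $\kappa\in(1,\infty)$ and the other two step parameters may be taken small. Put $\rho=(\kappa+1)/(\kappa-1)$. Strong convergence can be guaranteed if and only if $\sigma/\alpha$ is less than $4$ in general, $2+\rho+\rho^{-1}$ when $B$ is a subdifferential, $2+\rho^2+\rho^{-2}$ when $\mathcal F$ is a gradient, and $3+\rho^2$ when both hold. At and above each threshold we construct divergent linear examples in dimension at most four. The last threshold is exact for every individual matrix of full row rank and condition number $\kappa$.

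## 1 Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of a closed convex set whose image under a linear map lies in a second closed convex set. Byrne's $CQ$ algorithm [2] solves it without inverting the linear map. Censor, Gibali and Reich [3] and Moudafi [4] extended the method to variational inequalities and monotone inclusions by replacing the projections with forward–backward maps.

Throughout, $H_1,H_2$ are real Hilbert spaces and $A:H_1\to H_2$ is a nonzero bounded linear map. The map $T:H_1\to H_1$ is $\delta$-strictly pseudocontractive, $\mathcal F:H_2\to H_2$ is $\alpha$-inverse strongly monotone, and $B$ is maximal monotone on $H_2$. The problem is to find a point of

$$\Omega=\{x\in H_1:\ Tx=x,\ \ 0\in\mathcal F(Ax)+B(Ax)\}.\tag{1.1}$$

Let $J^B_\sigma=(I+\sigma B)^{-1}$ and $S_\mu=\mu I+(1-\mu)T$, and let $f$ be a $k$-contraction of $H_1$. Building on Eslamian and Vahidi [6], Ezeora and Bazuaye [5] considered the algorithm

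$$\begin{cases}y_n=x_n+\gamma A^*\big(J^B_\sigma(I-\sigma\mathcal F)-I\big)Ax_n,\\ u_n=\alpha_nx_n+(1-\alpha_n)S_\mu y_n,\\ x_{n+1}=\nu_nf(u_n)+(1-\nu_n)u_n.\end{cases}\tag{1.2}$$

Here $\gamma$ stands for their product $\gamma\beta$. We assume that

$(C_1)$ $\alpha_n\ge0$ and $\sup\alpha_n<1$;

$(C_2)$ $\nu_n\in(0,1]$, $\nu_n\to0$ and $\sum\nu_n=\infty$.

The upper bound in $(C_1)$ is not stated in [5], but some such bound is needed, since $\alpha_n\equiv1$ switches off both constraints. For a constant forward step their result reads as follows.

**Theorem 1.1** (Ezeora and Bazuaye [5, Theorem 4.6]). *Let $\Omega\ne\emptyset$, $\mu\in[\delta,1)$, $0<\gamma\|A\|^2<1$ and $\liminf\alpha_n>0$. If $0<\sigma<2\alpha$, then $\{x_n\}$ converges strongly to the point $x^*=P_\Omega f(x^*)$.*

In the numerical example of [5] one has $2\alpha\le8$, yet the algorithm is run with $\sigma=100$ and $\sigma=1000$. This raises the question of how large $\sigma$ may really be.

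Two kinds of results go beyond $2\alpha$. First, the composition theorems of Giselsson and Moursi [7] and of Bartz, Dao and Phan [8] show that the residual $I-J^B_\sigma(I-\sigma\mathcal F)$ is inverse strongly monotone for $\sigma<4\alpha$. The usual arguments then apply with a smaller $\gamma$. Abbas and Attouch [9] obtained the same range in continuous time when $B$ is a subdifferential. Second, when $A=I$ and both operators have potentials, every $\sigma$ is admissible. See Bolte [10] and [9] for the flow, and Salzo [11] for the under-relaxed iteration. Salzo also allows a change of metric, but the metric must then be used inside the resolvent. In (1.2) the operator $AA^*$ multiplies the residual without entering the resolvent, so those results do not apply.

Our purpose is to find the exact limit on $\sigma$. If $A$ has condition number at most $\kappa\in(1,\infty)$ and $\rho=(\kappa+1)/(\kappa-1)$, the thresholds for $\sigma/\alpha$ are as follows.

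| Class $i$ | Additional structure | Threshold $s_i$ |
|---|---|---|
| 1 | none | $4$ |
| 2 | $B$ is a subdifferential | $2+\rho+\rho^{-1}$ |
| 3 | $\mathcal F$ is a gradient | $2+\rho^2+\rho^{-2}$ |
| 4 | both | $3+\rho^2$ |

Below the threshold, (1.2) converges strongly once $\gamma$ and $1-\mu$ are small enough (Theorem 3.1). At or above it, no choice of the remaining parameters works for all data (Theorem 3.2). Convergence in class 1 is essentially the known range of [7, 8]. To our knowledge, the other three thresholds are new in both directions.

The method comes from absolute stability theory. We use multipliers of the type introduced by Popov [12] and Yakubovich [13], and a homotopy argument in the manner of Megretski and Rantzer [14]. For earlier uses of such tools in optimization, see [15, 16]. Everything needed from this theory is proved below.

## 2 Preliminaries

**Definition 2.1.** Let $H$ be a real Hilbert space.

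(i) A map $G:H\to H$ is *$a$-inverse strongly monotone* ($a$-ism), where $a>0$, if $\langle Gu-Gv,u-v\rangle\ge a\|Gu-Gv\|^2$ for all $u,v$.

(ii) A map $T:H\to H$ is *$\delta$-strictly pseudocontractive*, where $\delta\in[0,1)$, if $I-T$ is $\frac{1-\delta}2$-ism.

(iii) The map $A$ has *condition number at most $\kappa$* if $\|A^*w\|\ge\kappa^{-1}\|A\|\|w\|$ for all $w\in H_2$. Such a map is onto, but need not be injective.

**Definition 2.2.** Every pair $(\mathcal F,B)$ as in Section 1 is of *class 1*. It is of *class 2* if $B$ is the subdifferential of a proper lower semicontinuous convex function. It is of *class 3* if $\mathcal F$ is the gradient of a convex function, and of *class 4* if both hold.

We use the following standard facts [17]. An ism map on $H$ is maximal monotone, and so is its sum with a maximal monotone operator. A maximal monotone operator has a closed convex zero set, and its graph is sequentially closed in the weak–strong topology. The resolvents of maximal monotone operators are exactly the $1$-ism maps on $H$.

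Put $q=(\kappa^2-1)/(\kappa^2+1)$ and $\omega=2\kappa/(\kappa^2+1)$. Then

$$q^2+\omega^2=1,\qquad s_2=2+\frac2q=\frac4{1-\kappa^{-2}},\qquad s_3=\frac4{q^2},\qquad \omega=\frac{s_4-4}{s_4-2}.\tag{2.1}$$

**Lemma 2.3** (Saejung and Yotkaew [18]). *Let $a_n\ge0$, $\beta_n\in(0,1)$, $\sum\beta_n=\infty$ and $a_{n+1}\le(1-\beta_n)a_n+\beta_nt_n$. Suppose that $\limsup_l t_{n_l}\le0$ for every subsequence with $\liminf_l(a_{n_l+1}-a_{n_l})\ge0$. Then $a_n\to0$.*

The next lemma is a two-dimensional case of the Kalman–Yakubovich–Popov lemma.

**Lemma 2.4.** *Let $N_0,N_1,N_2$ be real $2\times2$ matrices, with $N_0,N_2$ symmetric and positive semidefinite. Put $\chi=(N_1)_{21}-(N_1)_{12}$. If $\det(N_0+tN_2)\ge t\chi^2$ for all $t>0$, then there is a symmetric matrix $Q$ such that*

$$2\eta^TQ\xi\le\xi^TN_0\xi+2\eta^TN_1\xi+\eta^TN_2\eta\qquad(\xi,\eta\in\mathbb R^2).$$

*Proof.* Let $\Sigma=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, so that $\operatorname{tr}(\Sigma X)=X_{21}-X_{12}$. Let $\lambda_1,\lambda_2$ be the singular values of $Y=N_0^{1/2}\Sigma N_2^{1/2}$. Since $\Sigma N_2\Sigma^T$ is the adjugate of $N_2$,

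$$\det(N_0+tN_2)=\det N_0+t(\lambda_1^2+\lambda_2^2)+t^2\det N_2,\qquad \lambda_1\lambda_2=\sqrt{\det N_0\det N_2}.$$

Dividing by $t$ and taking the infimum gives $|\chi|\le\lambda_1+\lambda_2$. By the singular value decomposition, there is a matrix $Z$ with $\|Z\|\le1$ and $\operatorname{tr}(YZ)=\chi$.

Set $Q=N_1-N_2^{1/2}ZN_0^{1/2}$. Then $\operatorname{tr}(\Sigma Q)=0$, so $Q$ is symmetric. The required inequality becomes

$$|N_0^{1/2}\xi|^2+2\langle N_2^{1/2}\eta,ZN_0^{1/2}\xi\rangle+|N_2^{1/2}\eta|^2\ge0,$$

which holds because $\|Z\|\le1$. $\square$

For real numbers $b,c,h,j,m$ and vectors $\xi=(r,g)$, $\dot\xi=(\dot r,\dot g)$ in $\mathbb R^2$, define

$$\begin{aligned}D_m(\xi,\dot\xi)={}&r^2-rg+\frac{g^2}{s_i}+(b+c)\,g\,mr+b(r-g)(mr+\dot r)\\&+h\,\dot g\Big(mr+\frac{\dot g}{s_i}\Big)+j(\dot r-\dot g)(mr+\dot r).\end{aligned}\tag{2.2}$$

**Lemma 2.5.** *For each $i\in\{1,2,3,4\}$ there are numbers $b,c\in\mathbb R$ and $h,j\ge0$, and symmetric matrices $Q_+,Q_-$, depending only on $i$ and $\kappa$, such that*

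$$2\dot\xi^TQ_\pm\xi\le D_{\kappa^{\pm1}}(\xi,\dot\xi)\qquad(\xi,\dot\xi\in\mathbb R^2).$$

*Moreover, $b=0$ for $i=1,3$, and $b+c=0$ for $i=1,2$.*

*Proof.* In this proof write $s=s_i$. We have $D_m=\xi^TN_0\xi+2\dot\xi^TN_1\xi+\dot\xi^TN_2\dot\xi$, where

$$N_0=\begin{pmatrix}1+bm&\frac{cm-1}2\\ \frac{cm-1}2&\frac1s\end{pmatrix},\quad N_1=\frac12\begin{pmatrix}b+jm&-b\\(h-j)m&0\end{pmatrix},\quad N_2=\begin{pmatrix}j&-\frac j2\\-\frac j2&\frac hs\end{pmatrix}.$$

Hence $4s[\det(N_0+tN_2)-t\chi^2]$ equals

$$P(m,t)=4(1+ht)(1+bm+jt)-s(1-cm+jt)^2-st\big(b+(h-j)m\big)^2.$$

Suppose that $h,j\ge0$ and $P(m,t)\ge0$ for all $t\ge0$. The constant term and the coefficient of $t^2$ then show that $N_0$ and $N_2$ are positive semidefinite, so Lemma 2.4 applies. It remains to arrange this for $m=\kappa^{\pm1}$.

*Class 1.* Take $b=c=h=j=0$. Then $D_m=(r-g/2)^2$, and $Q_\pm=0$ will do.

*Class 2.* Take $c=-b=1/\kappa$, $h=1/\kappa^2$ and $j=0$. With $u=1-m/\kappa$ we get $P=(1+ht)u(4-su)$. This vanishes, since $u\in\{0,4/s\}$ by (2.1).

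*Class 3.* Take $c=\omega$ and $b=h=j=0$. Then $|1-cm|=q$, so $P=4-sq^2=0$.

*Class 4.* Here $s>4$. Put $\Lambda=s^2-4s+2$ and take

$$b=\frac{\Lambda}{s(s-2)(s-4)},\qquad c=(s-4)b,\qquad j=\frac{2(s-2)}{s(s-4)^2},\qquad h=j+b.$$

The coefficient of $m^2$ in $P$ is $-s(c^2+b^2t)$. The coefficient of $m$ is

$$2\Lambda b+2b\big(\Lambda j-(s-2)b\big)t=\frac{2s}{\omega}(c^2+b^2t).$$

Since $4h-sj=2/(s-2)$, we also have

$$P(0,t)+s(c^2+b^2t)=(1+jt)\Big(4-s+\frac{2t}{s-2}\Big)+sc^2=\frac{4(t-\omega)^2}{s(s-4)^2}.$$

As $2/\omega=\kappa+\kappa^{-1}$, these three identities give

$$P(m,t)=\frac{4(t-\omega)^2}{s(s-4)^2}+s(c^2+b^2t)(\kappa-m)(m-\kappa^{-1}),$$

which is nonnegative for $m=\kappa^{\pm1}$. $\square$

## 3 Main Result

**Theorem 3.1.** *Let $1<\kappa<\infty$, $i\in\{1,2,3,4\}$ and $0<s<s_i$. There is $\varepsilon_0\in(0,1]$, depending only on $i$, $s$ and $\kappa$, with the following property. Suppose that $A$ has condition number at most $\kappa$, that $(\mathcal F,B)$ is of class $i$, and that $\Omega\neq\emptyset$. Assume $(C_1)$, $(C_2)$ and*

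$$\sigma=s\alpha,\qquad 0<\gamma\|A\|^2\le\varepsilon_0,\qquad 0<1-\mu\le\varepsilon_0(1-\delta)\gamma\|A\|^2.\tag{3.1}$$

*Then, for every $x_0\in H_1$, the sequence (1.2) converges strongly to the point $x^*=P_\Omega f(x^*)$.*

*Proof.* The proof has five steps. The letter $C$ and the constants in $O(\cdot)$ depend only on $i,s,\kappa$, and may change from line to line.

**Step 1. Normalization and basic inequalities.**

The set $\Omega$ is closed and convex, so the contraction $P_\Omega f$ has a unique fixed point $x^*$. For $t>0$, replacing $(A,\mathcal F,B,\gamma)$ by $(tA,\ t\mathcal F(\cdot/t),\ tB(\cdot/t),\ \gamma/t^2)$ changes neither the iterates nor the hypotheses. We may therefore assume $\|A\|^2=\kappa$. Then $M=AA^*$ satisfies $\kappa^{-1}I\le M\le\kappa I$.

Subtract the constant $\mathcal F(Ax^*)$ from $\mathcal F$ and add it to $B$. This leaves the forward–backward map unchanged. Move the origins of $H_1,H_2$ to $x^*,Ax^*$. Finally, write $G$ for $\sigma\mathcal F$ and rename $\sigma B$ as $B$. Now $G$ is $\frac1s$-ism, and

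$$G0=0\in B0,\qquad T0=0,\qquad \langle f(0),x\rangle\le0\quad(x\in\Omega).\tag{3.2}$$

When the potentials exist, write $G=\nabla\phi$ and $B=\partial\psi$ with $\phi(0)=\psi(0)=0$.

To each $x\in H_1$ attach the vectors

$$z=Ax,\qquad g=Gz,\qquad w=(I+B)^{-1}(z-g),\qquad r=z-w,\qquad \xi=(r,g).$$

They are $C$-Lipschitz functions of $x$ that vanish at $0$, and $r-g\in Bw$. For a second point $x'$, let $\Delta$ denote the value at $x'$ minus the value at $x$. Then

$$\langle\Delta g,\Delta z\rangle\ge\frac1s\|\Delta g\|^2,\qquad \langle\Delta r-\Delta g,\Delta z-\Delta r\rangle\ge0.\tag{3.3}$$

Put $N(\xi)=\|r\|^2-\langle r,g\rangle+\|g\|^2/s_i$ and $\varepsilon=\min\{1,\ 1/s-1/s_i\}>0$. Adding the inequalities (3.3) with $x'=0$ gives

$$\langle r,z\rangle\ge N(\xi)+\varepsilon\|g\|^2.\tag{3.4}$$

The subgradient inequalities at $x$ and $x'$ give

$$\Delta\phi(z)=\langle g,\Delta z\rangle+O(\|\Delta x\|^2),\qquad \Delta\psi(w)=\langle r-g,\Delta w\rangle+O(\|\Delta x\|^2).\tag{3.5}$$

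Those at $x$ and $0$ give $0\le\phi(z)\le\langle g,z\rangle$ and $0\le\psi(w)\le\langle r-g,w\rangle$.

**Step 2. We construct a Lyapunov function.**

Let $E_+$ be the positive square root of $(M-\kappa^{-1}I)/(\kappa-\kappa^{-1})$, and let $E_-$ be that of $I-E_+^2$. Then

$$I=E_+^2+E_-^2,\qquad M=\kappa E_+^2+\kappa^{-1}E_-^2.$$

Take $b,c,h,j,Q_\pm$ from Lemma 2.5. Define a symmetric bilinear form on $H_2\times H_2$ by

$$\mathcal Q(\eta,\xi)=\sum_\pm\langle E_\pm\eta,\ Q_\pm E_\pm\xi\rangle,$$

where $E_\pm$ acts on each component. A nonnegative real quadratic form remains nonnegative when its variables are replaced by vectors and its products by inner products. Applying Lemma 2.5 to $E_\pm\xi$, $E_\pm\dot\xi$ and adding, we obtain

$$2\mathcal Q(\dot\xi,\xi)\le D_M(\xi,\dot\xi)\qquad(\xi,\dot\xi\in H_2\times H_2).\tag{3.6}$$

Here $D_M$ is (2.2) with inner products, and with $Mr$ in place of $mr$. Define

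$$U(x)=(b+c)\phi(z)+b\,\psi(w)+\mathcal Q(\xi,\xi),\qquad V(x)=\tfrac12\|x\|^2+(1-\varepsilon)U(x).$$

A potential that is not available in class $i$ has coefficient zero and is omitted. Step 1 yields

$$|U(x)|\le C\|\xi\|\|x\|,\qquad |V(x)|\le C\|x\|^2,\tag{3.7}$$

$$V(x+d)\le V(x)+\langle x,d\rangle+C\|d\|\big(\|\xi(x)\|+\|d\|\big)\qquad(d\in H_1).\tag{3.8}$$

Now let $x'=x-\tau A^*r$ with $\tau>0$, and put $\dot\xi=(\dot r,\dot g)=\Delta\xi/\tau$. Then $\Delta z=-\tau Mr$ and $\Delta w=-\tau(Mr+\dot r)$. By (3.5) and (3.6),

$$\begin{aligned}\frac{\Delta U}\tau&=-(b+c)\langle g,Mr\rangle-b\langle r-g,Mr+\dot r\rangle+2\mathcal Q(\dot\xi,\xi)+O(\tau\|r\|^2)\\&\le N(\xi)+h\Big\langle\dot g,Mr+\frac{\dot g}{s_i}\Big\rangle+j\langle\dot r-\dot g,Mr+\dot r\rangle+C\tau\|r\|^2.\end{aligned}$$

The terms containing $h$ and $j$ are nonpositive by (3.3). Also,

$$\Delta\tfrac12\|x\|^2=-\tau\langle r,z\rangle+O(\tau^2\|r\|^2).$$

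Using (3.4) and $N(\xi)\ge\frac12\|r\|^2-\frac12\|g\|^2$, we get

$$\frac{\Delta V}\tau\le-\varepsilon\big(N(\xi)+\|g\|^2\big)+C\tau\|r\|^2\le-\frac\varepsilon2\|\xi\|^2+C\tau\|r\|^2.$$

So there is $\tau_0\in(0,1/\kappa]$, depending only on $i,s,\kappa$, such that

$$V(x-\tau A^*r)\le V(x)-\frac{\varepsilon\tau}4\|\xi\|^2\qquad(0<\tau\le\tau_0).\tag{3.9}$$

**Step 3. We prove that $V(x)\ge c_0\|x\|^2$ for some $c_0>0$.**

For $\theta\in[0,1]$ the map $\theta G$ is also $\frac1s$-ism, and $(\theta G,B)$ is of class $i$. Let $V_\theta$ be the corresponding function. It satisfies (3.7) and (3.9) with the same constants.

At a fixed $x$, changing $\theta$ to $\theta'$ moves $w$ and $\xi$ by at most $C|\theta-\theta'|\|x\|$. The subgradients $r-g$ of $\psi$ at the two points $w$ have norm at most $C\|x\|$, and $0\le\phi(z)\le C\|x\|^2$. Therefore

$$|V_\theta(x)-V_{\theta'}(x)|\le C|\theta-\theta'|\|x\|^2.\tag{3.10}$$

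Call $\theta$ *good* if every orbit of $x\mapsto x-\tau_0A^*r$, formed with $(\theta G,B)$, is bounded. The value $0$ is good. Indeed, in that case $\langle r,z\rangle\ge\|r\|^2$, so the step does not increase the norm.

Let $\theta$ be good. Along any orbit $V_\theta$ is bounded, so (3.9) gives $\xi\to0$. By (3.7), the limit of $V_\theta$ along the orbit is nonnegative. Since $V_\theta$ decreases along orbits, $V_\theta\ge0$ on $H_1$. Using (3.9) and (3.7) again,

$$V_\theta(x)\ge\frac{\varepsilon\tau_0}4\|\xi\|^2\qquad\text{and}\qquad V_\theta(x)\ge\frac14\|x\|^2-C\|\xi\|^2.$$

Hence $V_\theta(x)\ge2c_0\|x\|^2$, with $c_0>0$ independent of $\theta$. By (3.10), $V_{\theta'}(x)\ge c_0\|x\|^2$ whenever $|\theta'-\theta|\le c_0/C$, and then $\theta'$ is good by (3.9). Finitely many such moves lead from $0$ to $1$.

**Step 4. We prove that $\{x_n\}$ is bounded.**

Let a subscript $n$ on $z,g,w,r,\xi$ denote the value at $x_n$. Put

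$$\lambda_n=1-\alpha_n,\qquad e_n=y_n-S_\mu y_n,\qquad v_n=x_n-\lambda_n\gamma A^*r_n.$$

Then $u_n=v_n-\lambda_ne_n$. Take $\varepsilon_0\le\tau_0$, so that $\gamma\le\tau_0$. We have $\|v_n-y_n\|+\|\xi(v_n)\|\le C\|\xi_n\|$, and by (3.1),

$$\langle y_n,e_n\rangle\ge\frac{1-\delta}{2(1-\mu)}\|e_n\|^2\ge\frac{\|e_n\|^2}{2\varepsilon_0\kappa\gamma}.$$

Thus (3.8) and (3.9) give

$$V(u_n)\le V(x_n)-\lambda_n\Big[\frac{\varepsilon\gamma}4\|\xi_n\|^2+\frac{\|e_n\|^2}{2\varepsilon_0\kappa\gamma}-C\|e_n\|\big(\|\xi_n\|+\|e_n\|\big)\Big].$$

By Young's inequality, the last product is at most $\frac{\varepsilon\gamma}8\|\xi_n\|^2+\frac{C'}\gamma\|e_n\|^2$, where $C'$ depends only on $i,s,\kappa$. Fix $\varepsilon_0\le\min\{\tau_0,1/(4\kappa C')\}$. With $d_n=\|\xi_n\|+\|e_n\|$, condition $(C_1)$ gives

$$V(u_n)\le V(x_n)-4c_1d_n^2.\tag{3.11}$$

Here and below, $c_1,c_2,K,K'$ are positive constants independent of $n$.

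Apply (3.8) at $u_n$ with increment $\nu_n(f(u_n)-u_n)$. Since $\|\xi(u_n)\|\le Cd_n$, Young's inequality gives

$$V(x_{n+1})\le V(u_n)-(1-k)\nu_n\|u_n\|^2+\nu_n\langle f(0),u_n\rangle+c_1d_n^2+K\nu_n^2(1+\|u_n\|^2).$$

By (3.7), choose $c_2$ with $c_2V(u)\le\frac{1-k}2\|u\|^2$ for all $u$. For large $n$ we have $K\nu_n\le\frac{1-k}2$ and $c_2\nu_n\le\frac12$. For such $n$, (3.11) yields

$$V(x_{n+1})\le(1-c_2\nu_n)V(x_n)-c_1d_n^2+\nu_nt_n,\qquad t_n=\langle f(0),u_n\rangle+K\nu_n.\tag{3.12}$$

By Step 3 and (3.11), $c_0\|u_n\|^2\le V(x_n)$. Hence $t_n\le\frac{c_2}2V(x_n)+K'$, and so

$$V(x_{n+1})\le\max\{V(x_n),\,2K'/c_2\}.$$

It follows that $\{x_n\}$ and $\{u_n\}$ are bounded.

**Step 5. We prove that $x_n\to x^*=0$.**

Consider a subsequence along which $\liminf(V(x_{n+1})-V(x_n))\ge0$. Along it, (3.12) gives $d_n\to0$. Hence $u_n-x_n\to0$ and $y_n-x_n\to0$.

Let $\bar x$ be the weak limit of a further subsequence of $\{u_n\}$. Then $y_n\rightharpoonup\bar x$, $z_n\rightharpoonup A\bar x$ and $w_n\rightharpoonup A\bar x$, while

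$$(I-T)y_n\to0,\qquad Gz_n\to0,\qquad Bw_n\ni r_n-g_n\to0.$$

By weak–strong closedness of the three graphs, $\bar x\in\Omega$. So (3.2) gives $\limsup t_n\le0$ along the original subsequence. Lemma 2.3 applied to (3.12) shows that $V(x_n)\to0$, and Step 3 gives $x_n\to0$. $\square$

We now show that none of the four thresholds can be reached.

**Theorem 3.2.** *Let $1<\kappa<\infty$, $i\in\{1,2,3,4\}$ and $\sigma\ge s_i\alpha$. Let $A$ be any bounded linear map such that $AA^*$ has two positive eigenvalues with ratio $\kappa^2$. If $i\le3$, assume that both have multiplicity at least two. Let $\gamma>0$ and $\mu$ be arbitrary, and assume $(C_1)$ and $(C_2)$. Take $T=I$ and $f(x)=x/2$.*

*Then there are a pair $(\mathcal F,B)$ of class $i$ with linear graphs and a point $x_0$ such that $0\in\Omega$ and the sequence (1.2) satisfies $\|x_n\|\to\infty$.*

*Proof.* **Step 1. Reduction to an eigenvalue problem.**

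After scaling, the two eigenvalues of $M=AA^*$ are $\kappa^{\pm1}$. Let $H_0$ be spanned by one eigenvector for each if $i=4$, and by two independent eigenvectors for each if $i\le3$. Put $\tau_n=(1-\alpha_n)\gamma$ and $\tau=\inf\tau_n>0$. We shall construct linear maps $G,J$ on $H_0$ such that:

(a) $G$ is $\frac1{s_i}$-ism, and is self-adjoint if $i=3,4$;

(b) $J$ is $1$-ism, and is an orthogonal projection if $i=2,4$;

(c) with $R=I-J(I-G)$, the map $MR$ has a complex eigenvalue $\lambda\ne0$ with $2\operatorname{Re}(1/\lambda)<\tau$.

Given these, extend $G$ by $0$ and $J$ by $I$ on $H_0^\perp$. Put $\mathcal F=G/\sigma$ and $B=(J^{-1}-I)/\sigma$, where $J^{-1}$ is the inverse relation. Then $\mathcal F$ is $\alpha$-ism, $J^B_\sigma=J$ and $0\in\Omega$. If $J$ is an orthogonal projection, $B$ is the subdifferential of the indicator function of its range. So the pair is of class $i$.

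The vectors $z_n=Ax_n$ satisfy

$$z_{n+1}=(1-\nu_n/2)(I-\tau_nMR)z_n.$$

By (c), the numbers

$$|1-\tau_n\lambda|^2=1+\tau_n|\lambda|^2\big(\tau_n-2\operatorname{Re}(1/\lambda)\big)$$

are bounded below by a constant greater than $1$. Choose $z_0\in H_0\subset A(H_1)$ that is not annihilated by a left eigenvector for $\lambda$. Since $\nu_n\to0$, we get $\|z_n\|\to\infty$, and hence $\|x_n\|\to\infty$.

**Step 2. Construction for class 4.**

Write $s=s_4$. Since $\rho>1$,

$$1<\frac s{s-4}=\frac{\rho^2+3}{\rho^2-1}<\frac{(\rho+1)^2}{\rho^2-1}=\kappa.$$

So the plane $H_0$ contains a unit vector $\ell$ with $\|M\ell\|=p:=s/(s-4)$, and $\ell$ is not an eigenvector. On $H_0$ we have $M^2+I=(2/\omega)M$. Therefore $a:=\langle\ell,M\ell\rangle=\omega(1+p^2)/2$.

Let $v$ be the unit vector in the direction of $\ell-M\ell/p$. Then

$$\langle\ell,v\rangle\langle v,M\ell\rangle=\frac{a-p}2<0.$$

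Take $J=\ell\ell^T$ and $G=s\,vv^T$, so that (a) and (b) hold. By (2.1),

$$\operatorname{tr}(MR)=\frac2\omega-a+\frac s2(a-p)=\frac{2(s-2)}{s-4}+\frac{(s-4)(1+p^2)}4-\frac{sp}2=0.$$

Also $\det(MR)=\det R=s\langle\ell,v\rangle^2>0$. The eigenvalues of $MR$ are thus nonzero and purely imaginary, which proves (c).

**Step 3. Construction for classes 1, 2 and 3.**

Identify $H_0$ with $\mathbb C^2$, whose real inner product is the real part of $(u|v)=\bar u_1v_1+\bar u_2v_2$. We can do this so that

$$M=\begin{pmatrix}\omega&q\\q&2/\omega-\omega\end{pmatrix},$$

because this matrix has trace $\kappa+\kappa^{-1}$ and determinant $1$.

If $\operatorname{Re}(p|u)>0$, define the complex linear map

$$\Theta_{p,u}v=\frac{(p|v)}{(p|u)}\,p.$$

It sends $u$ to $p$ and satisfies

$$\operatorname{Re}(\Theta_{p,u}v\,|\,v)=\frac{\operatorname{Re}(p|u)}{\|p\|^2}\,\|\Theta_{p,u}v\|^2.\tag{3.13}$$

It is self-adjoint if $(p|u)$ is real, and an orthogonal projection if $(p|u)=\|p\|^2$.

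Set $(X,Y)=(1,2)$, $(q,1)$ and $(1,0)$ in classes 1, 2 and 3, respectively. For $\eta,t>0$ put

$$\zeta=\eta+\mathrm it,\qquad r=(1,0),\qquad z=\zeta\,(1,q/\omega),\qquad w=z-r.$$

Then $Mr=(\omega/\zeta)z$. Since $r$ and $z$ are independent over $\mathbb C$, there is a unique $g$ with

$$(g|r)=1+X-\eta,\qquad (g|z)=X+\mathrm iYt.$$

These equations give $(r-g|w)=\mathrm i(1-Y)t$. As $z-g=w+(r-g)$, we get

$$(w|z-g)=\|w\|^2-\mathrm i(1-Y)t.$$

Take $G=\Theta_{g,z}$ and $J=\Theta_{w,z-g}$. By (3.13), $J$ is $1$-ism. It is an orthogonal projection when $Y=1$, so (b) holds. The map $G$ is self-adjoint when $Y=0$. Moreover $Rz=z-w=r$, so $\lambda=\omega/\zeta$ is an eigenvalue of $MR$. Thus (c) holds whenever $2\eta<\omega\tau$.

By (3.13), it remains to achieve $\|g\|^2\le s_iX$. Solving for the coordinates of $g$ gives

$$\|g\|^2=(1+X-\eta)^2+\frac{\omega^2}{q^2}\Big|1+X-\eta-\frac{X+\mathrm iYt}{\eta+\mathrm it}\Big|^2.$$

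As $t\to\infty$, the ratio $\|g\|^2/X$ therefore tends to

$$L(\eta)=\frac1X\Big[(1+X-\eta)^2+\frac{1-q^2}{q^2}(1+X-Y-\eta)^2\Big].$$

In the three classes $L(0)$ equals $4$, $2+2/q$ and $4/q^2$, so $L(0)=s_i$. Since $Y\le1+X$, we have $L'(0)<0$. Choose $\eta\in(0,\omega\tau/2)$ with $L(\eta)<s_i$, and then choose $t$ large. This gives (a). $\square$

**Corollary 3.3.** *Replace $(C_2)$ by $\nu_n\equiv0$. Under the remaining hypotheses of Theorem 3.1, the sequence $\{x_n\}$ converges weakly to a point of $\Omega$. Theorem 3.2 remains true.*

*Proof.* Construct $V$ with an arbitrary $p\in\Omega$ as the origin. Since $x_{n+1}=u_n$, (3.11) and the lower bound on $V$ show that $\{x_n\}$ is bounded, $V(x_n)$ converges and $d_n\to0$. By (3.7), $\|x_n-p\|$ converges. Every weak cluster point lies in $\Omega$, as in Step 5 of Theorem 3.1. Opial's lemma [17] gives weak convergence. The proof of Theorem 3.2 is unchanged. $\square$

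**Remark 3.4.** In class 1 we have $U=0$, and the lower bound on $AA^*$ is not used. So $\sigma<4\alpha$ is admissible for every $A\neq0$. On the other hand, $s_4\to4$ as $\kappa\to\infty$. Without information on the conditioning of $A$, no $\sigma>4\alpha$ is safe, even for convex quadratic problems in the plane.

**Remark 3.5.** Restrictions of the kind in (3.1) cannot be avoided. In both examples below take $A=I$, $\alpha_n\equiv0$ and $f(x)=x/2$.

If $T=I$, $B=0$ and $\mathcal F=I/\alpha$, then $u_n=(1-\gamma s)x_n$. So $\gamma\le2/s$ is necessary.

If $s>4$, then $1-\mu$ must be at most a constant multiple of $\gamma$, even in class 4. In $\mathbb R^2$ take $J=\operatorname{diag}(1,0)$ and $G=s\,vv^T$, where $v$ is a unit vector with $4/s<v_2^2<1$. The symmetric part of $R=I-J(I-G)$ has determinant $sv_1^2(1-sv_2^2/4)<0$. Hence $\langle Re,e\rangle<0$ for some unit vector $e$. Let $T$ be the orthogonal projection onto $\mathbb Re$, and let $\mu\in[0,1)$. Then

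$$\det\big(I-S_\mu(I-\gamma R)\big)=\gamma\big[(1-\mu)\langle Re,e\rangle+\mu\gamma sv_1^2\big].$$

If $1-\mu>\gamma sv_1^2/|\langle Re,e\rangle|$, this determinant is negative. Then $S_\mu(I-\gamma R)$ has an eigenvalue greater than $1$, and (1.2) has unbounded orbits.

## 4 Application

Let $A$ be a real matrix of full row rank whose largest and smallest singular values have ratio $\kappa>1$. Consider the split minimization problem

$$\text{find }x\text{ such that }Ax\in\operatorname{argmin}(\phi+\psi).\tag{4.1}$$

Here $\phi$ is convex with $L$-Lipschitz gradient, $\psi$ is proper, convex and lower semicontinuous, and a minimizer is assumed to exist. With $T=I$ and $\alpha_n\equiv0$, algorithm (1.2) becomes

$$y_n=x_n+\gamma A^T\big(\operatorname{prox}_{\sigma\psi}(I-\sigma\nabla\phi)-I\big)Ax_n,\qquad x_{n+1}=\nu_nf(y_n)+(1-\nu_n)y_n.\tag{4.2}$$

**Theorem 4.1.** *Fix such a matrix $A$, numbers $L,\sigma>0$, and a sequence $\{\nu_n\}$ satisfying $(C_2)$. There is $\gamma>0$ for which (4.2) converges to a solution of (4.1), for all such $\phi,\psi$, all contractions $f$ and all $x_0$, if and only if*

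$$\sigma L<3+\Big(\frac{\kappa+1}{\kappa-1}\Big)^2.$$

*Proof.* By the Baillon–Haddad theorem [17], the gradient of a convex function is $L$-Lipschitz exactly when it is $\frac1L$-ism. The set $\Omega$ is nonempty because $A$ is onto. Apply Theorems 3.1 and 3.2 with $i=4$, for which there is no multiplicity assumption. The value of $\mu$ is irrelevant, since $S_\mu=I$. $\square$

## 5 Numerical Example

The experiments in [5] use

$$A=\begin{pmatrix}4&-2\\1&3\end{pmatrix},\qquad M=AA^T=\begin{pmatrix}20&-2\\-2&10\end{pmatrix}.$$

The eigenvalues of $M$ are $15\pm\sqrt{29}$. Hence $\rho^2=29$, and

$$s_1=4,\qquad s_2=2+\frac{30}{\sqrt{29}}\approx7.57,\qquad s_3=\frac{900}{29}\approx31.03,\qquad s_4=32.$$

**Case I: $\sigma=100$.** The forward map in [5] is $\mathcal F(z)=(z_1/4,z_2/5)$, which is a gradient and is $4$-ism. The backward operator there is not symmetric, so the relevant class is 3. Theorem 3.1 allows every $\sigma<3600/29\approx124.1$, whereas the bounds $2\alpha$ and $4\alpha$ give $8$ and $16$.

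Thus $\sigma=100$ is admissible for this $A$ and $\mathcal F$, with any $B$ and $T$ such that $\Omega\ne\emptyset$, provided (3.1) holds. The particular map $T$ in [5, (5.1)] is discontinuous at the origin, so it has to be replaced by a strict pseudocontraction.

**Case II: $\sigma=1000$.** Keep $A$ and $\alpha=4$, and take $T=I$ and $f(x)=x/2$. Minimize $\phi(z)=(9z_2-4z_1)^2/776$ over the line spanned by $(3,2)$. Then $J=\ell\ell^T$ and $G=\frac\sigma4vv^T$, where $\ell=(3,2)/\sqrt{13}$ and $v=(-4,9)/\sqrt{97}$. Since $M\ell=(56,14)/\sqrt{13}$,

$$\operatorname{tr}(MR)=30-\frac{196}{13}-\frac\sigma4\cdot\frac{588}{1261}=\frac{18818-147\sigma}{1261}.$$

For $\sigma>18818/147\approx128.014$, and in particular for $\sigma=1000$, the matrix $MR$ has an eigenvalue with negative real part. The algorithm then has unbounded orbits for every $\gamma>0$. By Theorem 4.1, the same problem is solved for every $\sigma<128$ when $\gamma$ is small.

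**Conclusion.** For a constant forward step and a surjective linear map of condition number at most $\kappa$, the bound $2\alpha$ of [5] can be raised to $s_i\alpha$, at the price of small $\gamma$ and $1-\mu$. It cannot be raised further, and the endpoint is excluded. We have not determined the largest admissible $\gamma$ and $1-\mu$, nor the thresholds for forward steps that vary with $n$.
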